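\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[a4paper,margin=1.25in]{geometry}
\usepackage[title]{appendix}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\toprob}{\overset{p}{\rightarrow}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\nmax}{n_{\max}}

\title{Clustering on the judge: the size of the many instrument bias is identified, its sign is not}
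\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Leave-out estimators for judge designs need the outcome error of a case to be uncorrelated with the decisions that the same judge takes in other cases. This fails when judges compare cases or work towards a quota. Cluster jackknife estimators offer no remedy, because leaving out the judge leaves out the instrument. We let the decisions depend on all cases in an arbitrary way and restrict only the outcome errors, as random assignment and exclusion do. We show that the absolute bias of the jackknife can then be estimated in closed form, so that the treatment effect is close to one of two numbers. Two cannot be reduced to one, since there are observationally equivalent designs with different effects. With $k$ judges and first stage strength $\mu^2$, a single estimate is uniformly consistent only if $\mu^2/k\to\infty$. A pair of estimates has minimax error of order $k^{1/4}/\mu$, and so needs only $\mu^2/\sqrt{k}\to\infty$, the threshold known for independent data. Our pair attains this rate, as well as the faster optimal rate that applies when the bias is large. No longer list of fixed length has a better rate. We also give conditions under which the correct member of the pair can be selected, and an extension to marginal treatment effects.
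\end{abstract}

\section{Introduction}
Judge designs estimate the effect of a decision by comparing cases that a lottery sent to strict judges with cases that it sent to lenient ones. There is one instrument per judge, so two stage least squares (2SLS) has a many instrument bias. The standard remedy is to measure the leniency of a judge from her other cases. This works if the decisions in those cases are uncorrelated with the outcome error of the case at hand.

\citet{lw2024} show that clustering dimensions that are not left out add to the bias, and they give estimators that handle several dimensions at once. One dimension escapes their methods. In their survey, 30 of 65 studies cluster on the judge in the main specification, and every covariance in this dimension enters the bias. However, nothing remains once all cases of the same judge are left out, and judge fixed effects (FE) absorb the instruments. They leave open whether this bias can be addressed in some other way.

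There is good reason to expect such dependence. Asylum judges and loan officers react to their own previous decisions \citep{chen2016}, and sentences depend on the gravity of the other cases a judge has seen \citep{leibovitch2016}. Random assignment gives no protection here. A judge who happens to draw a severe case may treat her other cases more mildly, and the leave-out instrument for the severe case is then correlated with its error.

In this paper we determine what can be learned when the decisions are left entirely unrestricted. Every covariance in the bias formula is then free. What the design still implies is that, at the true coefficient, the residuals vary across judges only as much as the lottery makes them vary. A biased estimate overfits, and its residuals vary too little. The shortfall reveals the size of the bias. In a balanced design our estimator of the squared bias of the jackknife estimator $\hat\beta$ is
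\begin{equation}\label{eq:intro}
\hat d^{\,2}=\frac{s_e^2}{s_X^2}\left(\frac{1-F_e}{F_X-1}\right)_+ .
\end{equation}
Here $F_X$ and $F_e$ are the $F$-statistics for the judge dummies in regressions of the decision and of the jackknife residual, and $s_X^2$ and $s_e^2$ are the residual variances of these regressions. We prove a finite sample bound on the distance from the true effect to the nearer of $\hat\beta-\hat d$ and $\hat\beta+\hat d$. The bound allows for unbalanced designs, many FE and further clustering dimensions.

Our main result is that this cannot be improved. We construct two designs with binary decisions and independent outcome errors that have different effects and exactly the same distribution of the data. We then find the minimax error of procedures that may report $L$ values. With $k$ judges and first stage strength $\mu^2$, its order is
\[
\frac{\sqrt k}{\mu}\quad\text{for } L=1 \text{ and } \mu^2\geq k,
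\qquad\qquad
\frac{k^{1/4}}{\mu}\quad\text{for every fixed } L\geq2 .
\]
The first rate is that of 2SLS, so no single-valued bias correction improves on its worst case order. The second is attained by $\hat\beta\pm\hat d$. In the range $\sqrt k\ll\mu^2\lesssim k$, for which the jackknife was designed, clustering on the judge thus takes away only the sign of the bias. If the bias is at least $d$, the optimal rate improves to $\min\{k^{1/4}/\mu,\sqrt k/(\mu^2d)\}$, and the pair attains this without knowing $d$.

We add two ways to recover the sign. If judges contrast cases with each other, the correct value lies on the side of $\hat\beta$ that faces the ordinary least squares (OLS) estimate. Without such knowledge, the binary nature of the decision yields a further instrument, which selects the correct value unless one particular covariance is zero. Finally, we show that under monotonicity and with weak instruments the pair estimates a marginal treatment effect when effects are heterogeneous.

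\paragraph{Literature review}
The jackknife instrumental variable estimator \citep[JIVE,][]{angrist1999} has been adapted to many FE by \citet{chao2023}, to clustered data by \citet{ligtenberg2023} and \citet{frandsen2025}, and to multidimensional clustering by \citet{lw2024}. \citet{kolesar2026} and \citet{wu2026} provide distribution theory for one-way clustering, and \citet{msj2025} allow for partial exogeneity within clusters. All of these methods rest on known zero covariances between regressors and errors, of which we assume none. \citet{chyn2025} and \citet{ghk2025} advise clustering at the level at which cases are assigned. This advice presumes that a decision does not depend on which other cases the judge received.

With independent data, 2SLS needs $\mu^2/k\to\infty$ for consistency, whereas bias corrected estimators need $\mu^2/\sqrt k\to\infty$ \citep{chao2005}. The latter condition is also necessary \citep{ms2022}. We find the same two thresholds, but here they separate one reported value from two.

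The quadratic form that we use is the numerator of the jackknife Anderson--Rubin statistic \citep{crudu2021,ms2022}. Evaluated at an estimate it gives an overidentification test, which rejects for large values \citep{chao2014}. It is known that tests based on the null residuals are valid without a model for the first stage, and \citet{imbens2005} give the permutation version. We do not claim that validity as new. Our contribution is the identification of the size of the bias, the matching upper and lower bounds, and the selection and heterogeneity results.

Identification from between-group variances goes back at least to \citet{graham2008}, and covariance restrictions lead to quadratic equations with two roots in other settings as well \citep{rigobon2003,mackay2025}. That a double root slows down convergence is familiar from \citet{sargan1983} and \citet{dovonon2013}. We borrow the idea of evaluating lists of estimates from robust statistics \citep{charikar2017}. Our lower bounds use an identity from dithered quantisation \citep{gray1993} and the $\chi^2$ method for mixtures \citep{ingster2003}.

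\paragraph{Outline}
Section~\ref{sec:model} gives the model and the bias. Section~\ref{sec:size} estimates the size of the bias and Section~\ref{sec:opt} proves optimality. Section~\ref{sec:select} treats the choice between the two values, Section~\ref{sec:het} treats heterogeneous effects, and Section~\ref{sec:conclusion} discusses limitations. The longer proofs are in the appendices.

\paragraph{Notation}
$\bs P_B$ is the orthogonal projection on the columns of $\bs B$, $\bs M_B=\bs I-\bs P_B$ and $\bs\iota$ is a vector of ones. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, $x_+=\max\{x,0\}$, $\ii$ for the imaginary unit, $\phi$ for the standard normal density and $\TV$ for total variation distance. $\bar C$ is a positive constant that is universal unless stated otherwise and that may change from line to line.

\section{Model and clustering on the judge}\label{sec:model}
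There are $n$ cases and $k\geq2$ judges. Case $i$ is handled by judge $J(i)$, and the cases of judge $j$ form her docket $[j]$. The model is
\begin{equation}\label{eq:model}
\bs y=\bs X\beta+\bs W\bs\Gamma+\bs\varepsilon ,
\end{equation}
where $\bs X\in\{0,1\}^n$ indicates conviction and $\bs W$ contains the controls. The judge dummies are collected in $\bs Z$, and we treat $\bs Z$ and $\bs W$ as fixed.

We make no assumption on how $\bs X$ is generated. It may be any function of $\bs\varepsilon$ and of further unobservables. In terms of the usual first stage errors $\eta_i$, both $\E(\eta_i\eta_l)$ and $\E(\eta_i\varepsilon_l)$ are free for all $i$ and $l$. Only the outcome errors are restricted.

\begin{assumption}\label{ass:errors}
One of the following holds.
\begin{enumerate}[(i)]
\item $\bs W$ consists of dummies for the groups within which cases are randomly assigned. The vector $\bs\varepsilon$ is obtained from a fixed vector by independent, uniformly random permutations within these groups. Its sample variance in each group is at most $\sigma^2$.
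\item The $\varepsilon_i$ are independent with mean zero and variance at most $\sigma^2$.
\item The set $[G(i)]$ of cases that share a cluster with $i$ in some dimension, $i$ included, has at most $\nmax$ elements. Moreover, $\E(\varepsilon_i\mid\varepsilon_l,\,l\notin[G(i)])=0$ and $\E(\varepsilon_i^4)\leq\sigma^4$.
\end{enumerate}
In cases (i) and (ii) we set $[G(i)]=\{i\}$ and $\nmax=1$.
\end{assumption}

In case (i) the index $i$ labels a slot in a docket, which the lottery fills with a case. This case needs only random assignment, a constant effect, and the exclusion restriction that the assignment affects an outcome solely through the decision in that case. It conditions on the untreated outcomes, which may therefore be clustered in any number of unknown dimensions. Case (iii) covers known dimensions other than the judge, such as defendants or shifts that are assigned together.

Some restriction on $\bs\varepsilon$ is unavoidable. Suppose that the dockets are i.i.d.\ and the cases within them exchangeable. If $\bs\varepsilon$ could also be arbitrarily dependent within dockets, then $\bs y-\bs Xb$ would, after centring, be a valid error for every $b$.

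Call a nonrandom symmetric matrix $\bs A$ \emph{admissible} if $\bs A\bs W=\bs0$ and $A_{il}=0$ for all $l\in[G(i)]$. It defines the first stage strength and, if that is nonzero, the jackknife estimator
\[
H=\bs X'\bs A\bs X,\qquad \hat\beta=\bs X'\bs A\bs y/H=\beta+\bs X'\bs A\bs\varepsilon/H .
\]
The FE JIVE of \citet{chao2023} and the two estimators of \citet{lw2024} have this form in their respective models. An admissible matrix with $\tr(\bs A^2)\leq k$ is always available: in the spirit of \citet{rao1970}, project $\bs P_{M_WZ}$ on the space of admissible matrices in Frobenius norm.

A leading special case is the \emph{balanced design}. It has $m\geq2$ cases per judge and $\bs W=\bs\iota$, and it uses the FE JIVE matrix
\begin{equation}\label{eq:balanced}
\bs A=\bs P-\kappa\bs M_Z,\qquad \bs P=\bs P_Z-\bs P_\iota,\qquad\kappa=\frac{k-1}{n-k}.
\end{equation}
This matrix has zero diagonal, spectral norm one and $\tr(\bs A^2)\leq2k$. We speak of \emph{exchangeable dockets} if the dockets, including the traits of the judge, are i.i.d.\ and the cases within a docket are exchangeable. For two cases $1$ and $2$ of the same judge let
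\[
\gamma_{XX}=\cov(X_1,X_2),\qquad\gamma_{X\varepsilon}=\cov(X_1,\varepsilon_2).
\]
Lemma~\ref{lem:balanced} gives $\E(H)=(k-1)m\gamma_{XX}$ and $\E(\bs X'\bs A\bs\varepsilon)=(k-1)m\gamma_{X\varepsilon}$. If judges decide each case in isolation, $\gamma_{XX}$ is the variance of their leniency, $\E(H)$ is the concentration parameter up to scale, and $\gamma_{X\varepsilon}=0$. In general, as $k\to\infty$ for a fixed docket distribution with $\gamma_{XX}\neq0$,
\begin{equation}\label{eq:plim}
\hat\beta\toprob\beta+\gamma_{X\varepsilon}/\gamma_{XX}.
\end{equation}

As an example, let judges grade on a curve:
\begin{equation}\label{eq:curve}
X_i=\ind\{U_i-\lambda\bar U_{-i}+V_{J(i)}\geq0\}.
\end{equation}
The pairs $(U_i,\varepsilon_i)$ are i.i.d.\ centred normal, $\bar U_{-i}$ is the mean severity of the other cases in the docket, and the strictness $V_j$ is i.i.d.\ centred normal and independent of the cases. By joint normality, $\cov(X_1,\varepsilon_l)$ is proportional to the covariance of $\varepsilon_l$ with the index in \eqref{eq:curve}. Hence $\gamma_{X\varepsilon}=-\lambda\cov(X_1,\varepsilon_1)/(m-1)$, and the bias terms of 2SLS and the jackknife are
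\[
\E(\bs X'\bs P\bs\varepsilon)=(1-\lambda)(k-1)\cov(X_1,\varepsilon_1),\qquad
\E(\bs X'\bs A\bs\varepsilon)=-\frac{\lambda m(k-1)}{m-1}\cov(X_1,\varepsilon_1).
\]
At $\lambda=1$ the usual roles are reversed. 2SLS has no many instrument bias and the jackknife has all of it, even though the cases are independent and randomly assigned.

\section{The size of the bias}\label{sec:size}
With exchangeable dockets and independent errors, the residuals of two cases of the same judge satisfy
\begin{equation}\label{eq:population}
\cov(y_1-X_1b,\,y_2-X_2b)=(b-\beta)^2\gamma_{XX}-2(b-\beta)\gamma_{X\varepsilon}.
\end{equation}
This must be zero at any $b$ that is compatible with the model. If $\gamma_{XX}\neq0$, only $\beta$ and $\beta+2\gamma_{X\varepsilon}/\gamma_{XX}$ qualify. By \eqref{eq:plim} the jackknife converges to their midpoint, so half their distance is its absolute bias.

For a general design and admissible $\bs A$, define
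\[
Q(b)=(\bs y-\bs Xb)'\bs A(\bs y-\bs Xb),\qquad
\hat d=\big(-Q(\hat\beta)/H\big)_+^{1/2},\qquad
\hat\beta_\pm=\hat\beta\pm\hat d .
\]
We call $\hat\beta_\pm$ the two roots. They are the zeros of $Q$ if it has any, and both equal $\hat\beta$ otherwise. In the balanced design $H=(k-1)s_X^2(F_X-1)$ and $Q(\hat\beta)=(k-1)s_e^2(F_e-1)$, which gives \eqref{eq:intro}.

Under Assumption~\ref{ass:errors}(i) we also use a two-sided permutation test. Let $p(b)$ be the fraction of within-group permutations $\bs e$ of $\bs y-\bs Xb$ for which $|\bs e'\bs A\bs e|\geq|Q(b)|$, and let $\mathcal C_\alpha=\{b:p(b)>\alpha\}$.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:errors} hold, let $\bs A$ be admissible and let $\alpha\in(0,1)$. With probability at least $1-\alpha$, either $H=0$ or
\begin{equation}\label{eq:upper}
\min_\pm|\hat\beta_\pm-\beta|=\big|\hat d-|\hat\beta-\beta|\big|\leq\min\Big\{\sqrt t,\ \frac{t}{|\hat\beta-\beta|}\Big\},
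\qquad t=\frac{\sigma^2\nmax}{|H|}\sqrt{\frac{12\tr(\bs A^2)}{\alpha}} .
\end{equation}
Under Assumption~\ref{ass:errors}(i), $\mathcal C_\alpha$ covers $\beta$ with probability at least $1-\alpha$. If $H\neq0$, every $b\in\mathcal C_\alpha$ satisfies \eqref{eq:upper} with $b$ in place of $\beta$, and with the largest within-group sample variance of $\bs y-\bs Xb$ in place of $\sigma^2$.
\end{theorem}

\begin{proof}
Take any $b$ and let $x=|\hat\beta-b|$. Completing the square gives $Q(b)=Q(\hat\beta)+Hx^2$. Taking the positive part of $-Q(\hat\beta)/H$ can only move it closer to $x^2$, so $|\hat d^{\,2}-x^2|\leq|Q(b)/H|$. Both $|\hat d-x|^2$ and $x|\hat d-x|$ are at most $|\hat d^{\,2}-x^2|$. Therefore
\begin{equation}\label{eq:deterministic}
\min_\pm|\hat\beta_\pm-b|=|\hat d-x|\leq\min\big\{|Q(b)/H|^{1/2},\ |Q(b)/H|/x\big\},
\end{equation}
where the second bound is read as infinite if $x=0$. At $b=\beta$ we have $Q(\beta)=\bs\varepsilon'\bs A\bs\varepsilon$, which does not involve $\bs X$. Lemma~\ref{lem:variance} and Chebyshev's inequality give \eqref{eq:upper}.

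Under (i), $\bs y-\bs X\beta$ is uniformly distributed over its within-group permutations, so $\PP(p(\beta)\leq\alpha)\leq\alpha$. For the last claim apply Lemma~\ref{lem:variance} to the permutation distribution of $\bs y-\bs Xb$. This gives $p(b)Q(b)^2\leq12\sigma^4\tr(\bs A^2)$ with the stated $\sigma^2$, and \eqref{eq:deterministic} applies.
\end{proof}

If $\sigma$ and $\nmax$ are bounded and $\tr(\bs A^2)=O(k)$, the nearer root is thus consistent as soon as $|H|/\sqrt k\toprob\infty$. It matters that the test is two-sided. When $H>0$, the usual test that rejects for large $Q(b)$ retains the whole interval between the roots, which need not shrink.

\section{Optimality}\label{sec:opt}
In this section we show that neither the number of reported values nor the rates in Theorem~\ref{thm:upper} can be improved. It suffices to do so in the balanced design with i.i.d.\ errors.

\subsection{The sign is not identified}
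Equation \eqref{eq:population} uses a single moment. One might hope that the full independence of the errors, together with a binary decision and monotonicity, always rules out the false root. It does not.

\begin{theorem}\label{thm:twin}
For every $m\geq2$ and $\delta\geq2/\sqrt m$ there is a distribution of $(\bs X,\bs y)$ in the balanced design, with exchangeable dockets and $\gamma_{XX}>0$, that satisfies \eqref{eq:model} both with $\beta=0$ and with $\beta=\delta$. In both representations:
\begin{enumerate}[(i)]
\item the errors are i.i.d., with the same distribution and with variance $1+\delta^2/12$;
\item each judge has a type that is independent of her cases and that shifts her expected conviction rate;
\item each judge ranks her cases by an i.i.d.\ uniform index and convicts those beyond a threshold, which depends on her type and her docket.
\end{enumerate}
\end{theorem}

The construction is in Appendix~\ref{app:twin}. The two representations differ in the sign with which judges respond to their dockets. By \eqref{eq:plim} and \eqref{eq:population} the jackknife converges to $\delta/2$, which is wrong under both.

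\subsection{Minimax rates}
Let $\mathcal P$ be the class of models \eqref{eq:model} in the balanced design in which $\bs X$ is binary, the dockets are independent, and the $\varepsilon_i$ are i.i.d.\ with mean zero and variance at most $2$. The last number only fixes the scale. Consider estimators that report $L$ values $\hat b_1,\dots,\hat b_L$. Let $r_L(\mu,d)$ be the infimum of all $r$ for which one of them satisfies
\[
\sup_{\PP\in\mathcal P}\PP\Big(\min_{l\leq L}|\hat b_l-\beta|>r,\quad H\geq\mu^2,\quad|\hat\beta-\beta|\geq d\Big)\leq\frac14 .
\]
This is the best accuracy that can be guaranteed in samples where the first stage has strength at least $\mu^2$ and the jackknife is off by at least $d$. It is nonincreasing in $L$, $\mu$ and $d$, and $d=0$ imposes nothing on the bias.

\begin{theorem}\label{thm:minimax}
There is a universal constant $\bar C$ such that the following holds for all $m\geq2$, $k\geq\bar C$ and $\bar C\sqrt k\leq\mu^2\leq n/\bar C$.
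\begin{enumerate}[(i)]
\item For a single value,
\[
\frac1{\bar C}\min\Big\{1,\frac{\sqrt k}{\mu}\Big\}\leq r_1(\mu,0)\leq\frac{3\sqrt k}{\mu},
\]
and 2SLS attains the upper bound.
\item For $L\geq2$ and $0\leq d\leq\sqrt k/(10\mu)$,
\[
\frac{R}{\bar CL}\leq r_L(\mu,d)\leq8R,\qquad R=\min\Big\{\frac{k^{1/4}}{\mu},\frac{\sqrt k}{\mu^2d}\Big\},
\]
and $\hat\beta_\pm$ attains the upper bound for all $\mu$ and $d$.
\item There is a model in $\mathcal P$ with $\E(H)=2\mu^2$, in which the cases are independent given the leniencies of the judges, that has the following property. Every confidence set with coverage at least $1/2$ throughout $\mathcal P$ has expected Lebesgue measure at least $k^{1/4}/(\bar C\mu)$ under this model.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. By (i), one value can be uniformly consistent if and only if $\mu^2/k\to\infty$. By (ii) and monotonicity in $\mu$, any fixed number $L\geq2$ of values can be so if and only if $\mu^2/\sqrt k\to\infty$.

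For comparison, the jackknife has error of order $1/\mu+\sqrt k/\mu^2$ with independent data. When $\mu^2=O(k)$ and the bias stays away from zero, the nearer root converges at that same rate. When there is no bias the roots merge and the rate is slower. Part (iii) shows that every robust confidence set pays this price, even if the data happen to be independent.

\section{Choosing between the roots}\label{sec:select}
By Theorem~\ref{thm:twin}, any rule that selects a root needs a further condition. We give two such rules.

The first is meant for judges who contrast cases, so that what makes a case more likely to be convicted makes the other cases less likely to be. If $\gamma_{XX}>0$, OLS and the jackknife are then biased in opposite directions. Let $\tilde\beta=\hat\beta_+$ if $\hat\beta_{OLS}\geq\hat\beta$ and $\tilde\beta=\hat\beta_-$ otherwise.

The second needs no sign restriction. Because $X_i$ is binary, the residuals at the two roots differ by either $0$ or $2\hat d$. The error is therefore known modulo $2\hat d$, whichever root is correct, and a periodic function of the errors of the other cases is a valid instrument. Let
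\[
w_i=(-1)^{X_i}\exp\{\ii\pi(y_i-X_i\hat\beta)/\hat d\},
\]
and let $\check\beta$ be the root $b$ with the smaller value of $|\bs w'\bs A(\bs y-\bs Xb)|$. If $\hat d=0$, set $\check\beta=\hat\beta$.

\begin{theorem}\label{thm:select}
\begin{enumerate}[(i)]
\item In any design and any sample with $H\neq0$,
\[
|\tilde\beta-\beta|\leq\min_\pm|\hat\beta_\pm-\beta|+2\big[(\hat\beta-\beta)(\hat\beta_{OLS}-\beta)\big]_+^{1/2}.
\]
\item Let $k\to\infty$ in the balanced design, with $m$ fixed and exchangeable dockets from a fixed distribution. Suppose that the errors are i.i.d.\ with finite variance and that $\gamma_{XX}\neq0$. Put $\delta=2\gamma_{X\varepsilon}/\gamma_{XX}$. If $\delta\cov(X_1,\varepsilon_1)\leq0$, then $\tilde\beta\toprob\beta$. If $\delta=0$ or $\cov(X_1,e^{2\pi\ii\varepsilon_2/\delta})\neq0$, then $\check\beta\toprob\beta$.
\end{enumerate}
\end{theorem}

Whenever the two errors in (i) have opposite signs, $\tilde\beta$ is a single estimate that obeys \eqref{eq:upper}. In the example \eqref{eq:curve}, the first condition in (ii) holds if $\lambda\geq0$ and $\gamma_{XX}>0$. The second holds for every $\lambda$ with $\gamma_{XX}\neq0$. Appendix~\ref{app:select} proves this and the theorem. The convergence of $\check\beta$ is pointwise only, and the covariance on which it relies can be very small when $\delta$ is small relative to the spread of the errors.

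\section{Heterogeneous effects}\label{sec:het}
With heterogeneous effects the residual $y_i-X_i\beta$ depends on the decision. It then inherits the clustering on the judge, and Assumption~\ref{ass:errors} fails. We show that the roots remain valid when the instruments are weak, which is when the bias matters. We use the selection model of \citet{heckman2005}, but with thresholds that may react to the data.

\begin{assumption}\label{ass:het}
The design is balanced. The vectors $(U_i,y_i(0),y_i(1))$ are i.i.d., $U_i$ is uniform on $[0,1]$, and $\E(y_i(x)^2\mid U_i)\leq K$ for $x=0,1$. The marginal treatment effect $\beta(u)=\E(y_i(1)-y_i(0)\mid U_i=u)$ is Lipschitz with constant $\Lambda$. We observe $X_i=\ind\{U_i\leq T_{J(i)}\}$ and $y_i=y_i(X_i)$, where the thresholds $T_1,\dots,T_k$ may depend in any way on all of these variables.
\end{assumption}

This allows for binary outcomes and for selection on gains.

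\begin{theorem}\label{thm:het}
Let Assumption~\ref{ass:het} hold. Fix $p,\tau,\alpha\in(0,1)$ and let $\rho^2=\tau+\Lambda^2m\tau^4$. With probability at least $1-\alpha-\PP(\max_j|T_j-p|>\tau)$, either $H=0$ or
\[
\min_\pm|\hat\beta_\pm-\beta(p)|^2\leq\frac{\bar C}{\alpha}\,\frac{k^{-1/2}+\rho+\rho^2}{|H|/k},
\]
where $\bar C$ depends only on $K$.
\end{theorem}

The proof is in Appendix~\ref{app:het}. The nearer root is consistent for $\beta(p)$ if $k\to\infty$, $|H|/k$ stays away from zero, and the thresholds are within $o(m^{-1/4})$ of $p$ with probability tending to one. This covers large dockets with thresholds that differ on the scale $m^{-1/2}$, which is the scale of a bounded first stage $F$-statistic. For fixed $\delta$ the designs of Theorem~\ref{thm:twin} are of this kind, so two values are needed here too.

\section{Concluding remarks}\label{sec:conclusion}
Clustering on the judge cannot be removed by leaving out observations, and in the worst case no single estimate handles it better than 2SLS. Nevertheless, the data reveal the size of the jackknife bias under the same strength condition that is needed with independent cases. For applied work this means that an overidentification statistic that is unusually \emph{small} is a warning, and that \eqref{eq:intro} converts it into an estimate of the bias.

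The results have limits. Direct effects of judges on outcomes add to $Q(\beta)$, and so does curvature of the outcome in the conviction rate when judges differ widely. Since $(\hat\beta-\beta)^2=[Q(\beta)-Q(\hat\beta)]/H$, either can make $\hat d$ understate the bias when $H>0$. A value $\hat d=0$ is therefore reassuring only if these can be excluded. Our rates are sharp up to constants, which we have not optimised, and we have not examined simulated or real data.

\begin{thebibliography}{99}\small
\bibitem[Angrist et~al.(1999)]{angrist1999} Angrist, J.~D., G.~W. Imbens, and A.~B. Krueger (1999). Jackknife instrumental variables estimation. \emph{Journal of Applied Econometrics} 14, 57--67.
\bibitem[Chao et~al.(2014)]{chao2014} Chao, J.~C., J.~A. Hausman, W.~K. Newey, N.~R. Swanson, and T.~Woutersen (2014). Testing overidentifying restrictions with many instruments and heteroskedasticity. \emph{Journal of Econometrics} 178, 15--21.
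\bibitem[Chao and Swanson(2005)]{chao2005} Chao, J.~C. and N.~R. Swanson (2005). Consistent estimation with a large number of weak instruments. \emph{Econometrica} 73, 1673--1692.
\bibitem[Chao et~al.(2023)]{chao2023} Chao, J.~C., N.~R. Swanson, and T.~Woutersen (2023). Jackknife estimation of a cluster-sample IV regression model with many weak instruments. \emph{Journal of Econometrics} 235, 1747--1769.
\bibitem[Charikar et~al.(2017)]{charikar2017} Charikar, M., J.~Steinhardt, and G.~Valiant (2017). Learning from untrusted data. \emph{Proceedings of the 49th ACM Symposium on Theory of Computing}, 47--60.
\bibitem[Chen et~al.(2016)]{chen2016} Chen, D.~L., T.~J. Moskowitz, and K.~Shue (2016). Decision making under the gambler's fallacy: Evidence from asylum judges, loan officers, and baseball umpires. \emph{Quarterly Journal of Economics} 131, 1181--1242.
\bibitem[Chyn et~al.(2025)]{chyn2025} Chyn, E., B.~Frandsen, and E.~Leslie (2025). Examiner and judge designs in economics: A practitioner's guide. IZA Discussion Paper 17636.
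\bibitem[Crudu et~al.(2021)]{crudu2021} Crudu, F., G.~Mellace, and Z.~S\'andor (2021). Inference in instrumental variable models with heteroskedasticity and many instruments. \emph{Econometric Theory} 37, 281--310.
\bibitem[Dovonon and Renault(2013)]{dovonon2013} Dovonon, P. and E.~Renault (2013). Testing for common conditionally heteroskedastic factors. \emph{Econometrica} 81, 2561--2586.
\bibitem[Frandsen et~al.(2025)]{frandsen2025} Frandsen, B., E.~Leslie, and S.~McIntyre (2025). Cluster jackknife instrumental variables estimation. \emph{Review of Economics and Statistics}.
\bibitem[Goldsmith-Pinkham et~al.(2025)]{ghk2025} Goldsmith-Pinkham, P., P.~Hull, and M.~Koles\'ar (2025). Leniency designs: An operator's manual. arXiv:2511.03572.
\bibitem[Graham(2008)]{graham2008} Graham, B.~S. (2008). Identifying social interactions through conditional variance restrictions. \emph{Econometrica} 76, 643--660.
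\bibitem[Gray and Stockham(1993)]{gray1993} Gray, R.~M. and T.~G. Stockham (1993). Dithered quantizers. \emph{IEEE Transactions on Information Theory} 39, 805--812.
\bibitem[Heckman and Vytlacil(2005)]{heckman2005} Heckman, J.~J. and E.~Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. \emph{Econometrica} 73, 669--738.
\bibitem[Imbens and Rosenbaum(2005)]{imbens2005} Imbens, G.~W. and P.~R. Rosenbaum (2005). Robust, accurate confidence intervals with a weak instrument: Quarter of birth and education. \emph{Journal of the Royal Statistical Society A} 168, 109--126.
\bibitem[Ingster and Suslina(2003)]{ingster2003} Ingster, Y.~I. and I.~A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
\bibitem[Koles\'ar et~al.(2026)]{kolesar2026} Koles\'ar, M., P.~Min, W.~Wang, and Y.~Zhang (2026). Cluster-robust inference for quadratic forms. arXiv:2602.13537.
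\bibitem[Leibovitch(2016)]{leibovitch2016} Leibovitch, A. (2016). Relative judgments. \emph{Journal of Legal Studies} 45, 281--330.
\bibitem[Ligtenberg(2023)]{ligtenberg2023} Ligtenberg, J.~W. (2023). Inference in clustered IV models with many and weak instruments. arXiv:2306.08559.
\bibitem[Ligtenberg and Woutersen(2024)]{lw2024} Ligtenberg, J.~W. and T.~Woutersen (2024). Multidimensional clustering in judge designs. arXiv:2406.09473.
\bibitem[MacKay and Miller(2025)]{mackay2025} MacKay, A. and N.~H. Miller (2025). Estimating models of supply and demand: Instruments and covariance restrictions. \emph{American Economic Journal: Microeconomics} 17.
\bibitem[Mantel(1967)]{mantel1967} Mantel, N. (1967). The detection of disease clustering and a generalized regression approach. \emph{Cancer Research} 27, 209--220.
\bibitem[Mikusheva et~al.(2025)]{msj2025} Mikusheva, A., M.~S{\o}lvsten, and B.~Jing (2025). Estimation in linear models with clustered data. Working paper.
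\bibitem[Mikusheva and Sun(2022)]{ms2022} Mikusheva, A. and L.~Sun (2022). Inference with many weak instruments. \emph{Review of Economic Studies} 89, 2663--2686.
\bibitem[Rao(1970)]{rao1970} Rao, C.~R. (1970). Estimation of heteroscedastic variances in linear models. \emph{Journal of the American Statistical Association} 65, 161--172.
\bibitem[Rigobon(2003)]{rigobon2003} Rigobon, R. (2003). Identification through heteroskedasticity. \emph{Review of Economics and Statistics} 85, 777--792.
\bibitem[Sargan(1983)]{sargan1983} Sargan, J.~D. (1983). Identification and lack of identification. \emph{Econometrica} 51, 1605--1633.
\bibitem[Wu et~al.(2026)]{wu2026} Wu, J., H.~Shi, and X.~Guo (2026). Inference for the cluster jackknife instrumental variables estimator with many instruments. arXiv:2612.05009.
\end{thebibliography}

\begin{appendices}
\numberwithin{equation}{section}

\section{Moments of the quadratic forms}\label{app:moments}
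The calculations in this appendix are of a standard type. For permutation moments see \citet{mantel1967}.

\begin{lemma}\label{lem:variance}
Under Assumption~\ref{ass:errors} and for admissible $\bs A$, $\E[(\bs\varepsilon'\bs A\bs\varepsilon)^2]\leq12\sigma^4\nmax^2\tr(\bs A^2)$. In cases (ii) and (iii) the factor $12$ can be replaced by $2$.
\end{lemma}

\begin{proof}
In case (ii) the expectation is $2\sum_{i\neq l}A_{il}^2\E(\varepsilon_i^2)\E(\varepsilon_l^2)$.

In case (iii) call two cases linked if they share a cluster, and let $S_{il}=\ind\{l\in[G(i)]\}$. Consider a nonzero term $A_{il}A_{i'l'}\E(\varepsilon_i\varepsilon_l\varepsilon_{i'}\varepsilon_{l'})$. Then $i$ is not linked to $l$, $i'$ is not linked to $l'$, and each of the four indices is linked to one of the other three. This forces $S_{ii'}S_{ll'}=1$ or $S_{il'}S_{li'}=1$. Let $|\bs A|$ be the matrix of absolute values. By H\"older's inequality the sum of all terms is at most $2\sigma^4\tr(|\bs A|\bs S|\bs A|\bs S)$. The claim follows because $\bs S$ has spectral norm at most $\nmax$.

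In case (i) we may centre $\bs\varepsilon$ within groups, since $\bs A\bs W=\bs0$. Let $\bs\varepsilon_g$ and $\bs A_{gh}$ be the blocks for groups $g$ and $h$, so that
\[
\bs\varepsilon'\bs A\bs\varepsilon=\sum_g\bs\varepsilon_g'\bs A_{gg}\bs\varepsilon_g+2\sum_{g<h}\bs\varepsilon_g'\bs A_{gh}\bs\varepsilon_h .
\]
The $\bs\varepsilon_g$ are independent, with mean zero and covariance matrix at most $\sigma^2\bs I$. Each $\bs A_{gg}$ has zero diagonal and zero row sums. It follows that all terms have mean zero and are uncorrelated, and that $\E[(\bs\varepsilon_g'\bs A_{gh}\bs\varepsilon_h)^2]\leq\sigma^4\|\bs A_{gh}\|_F^2$ for $g\neq h$.

Let $\bs B=\bs A_{gg}$ have dimension $N$. If $N\leq3$, symmetry and the zero diagonal and row sums give $\bs B=\bs0$. Let $N\geq4$. The sums of $B_{il}B_{i'l'}$ over pairs that have two, one and no indices in common equal $2\|\bs B\|_F^2$, $-4\|\bs B\|_F^2$ and $2\|\bs B\|_F^2$. For four distinct slots in the group we thus obtain
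\[
\E[(\bs\varepsilon_g'\bs B\bs\varepsilon_g)^2]
=2\|\bs B\|_F^2\E(\varepsilon_1^2\varepsilon_2^2-2\varepsilon_1^2\varepsilon_2\varepsilon_3+\varepsilon_1\varepsilon_2\varepsilon_3\varepsilon_4)
=\tfrac12\|\bs B\|_F^2\E[(\varepsilon_1-\varepsilon_2)^2(\varepsilon_3-\varepsilon_4)^2].
\]
Since $\sum_{i\neq l}(\varepsilon_i-\varepsilon_l)^2\leq2N(N-1)\sigma^2$ within the group, the last expectation is at most
\[
\frac{[2N(N-1)\sigma^2]^2}{N(N-1)(N-2)(N-3)}\leq24\sigma^4 .
\]
Summing over the blocks gives the result.
\end{proof}

For a vector $\bs u$ write $S_j(\bs u)=\sum_{i\in[j]}u_i$.

\begin{lemma}\label{lem:balanced}
In the balanced design let $(\bs u,\bs v)$ have exchangeable dockets and finite second moments.
\begin{enumerate}[(i)]
\item $\E(\bs u'\bs A\bs v)=(k-1)m\cov(u_1,v_2)$. For a fixed docket distribution, $\bs u'\bs A\bs v/k\toprob m\cov(u_1,v_2)$ as $k\to\infty$.
\item Suppose that, after centring, $u_1$ and $S_1(\bs u)/\sqrt m$ have $L^4$ norm at most $a_u$, and likewise for $\bs v$. Then $\sd(\bs u'\bs A\bs v)\leq6\sqrt k\,a_ua_v$.
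\item Suppose that the $X_i$ in a docket are i.i.d.\ Bernoulli$(\theta)$ given a variable $\theta$ with $\E(\theta)=1/2$ and $|\theta-1/2|\leq\tau$. Then we may take $a_X=1+\sqrt m\,\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $\bs A\bs\iota=\bs0$, we may centre $\bs u$ and $\bs v$. By \eqref{eq:balanced}, $A_{il}$ equals $(k-1)/[k(m-1)]$ for distinct cases of the same judge and $-1/n$ for cases of different judges. Hence
\[
\bs u'\bs A\bs v=\frac{k-1}{k}\sum_jD_j-\frac1n\sum_{j\neq j'}S_j(\bs u)S_{j'}(\bs v),\qquad
D_j=\frac{S_j(\bs u)S_j(\bs v)-\sum_{i\in[j]}u_iv_i}{m-1}.
\]
The $D_j$ are i.i.d.\ with mean $m\cov(u_1,v_2)$. The second term has mean zero and second moment at most $2\E[S_1(\bs u)^2]\E[S_1(\bs v)^2]/m^2$. With the law of large numbers this gives (i).

For (ii), $D_j$ has $L^2$ norm at most $2ma_ua_v/(m-1)\leq4a_ua_v$. The standard deviation is therefore at most $(4\sqrt k+\sqrt2)a_ua_v$.

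For (iii), write the centred docket sum as $\sum_i(X_i-\theta)+m(\theta-1/2)$. The first part has fourth moment at most $m/4+3m^2/16\leq m^2$.
\end{proof}

\section{Observational equivalence}\label{app:twin}
\begin{proof}[Proof of Theorem~\ref{thm:twin}]
We construct one docket and take independent copies. Let $\bs U$ be uniform on $[0,1)^m$, $\bs G\sim N(\bs0,\bs I_m)$ and $V\sim N(0,1)$, all independent. Let $S=\bs\iota'\bs G/\sqrt m$ and $\psi(x)=x\ind\{|x|\leq1\}$, and define
\[
\theta=\frac12+\frac{\psi(S-V)}{\delta\sqrt m},\qquad
X_i=\ind\{U_i\geq1-\theta\},\qquad
y_i=\delta(U_i-\tfrac12)+G_i .
\]
Since $\delta\sqrt m\geq2$, we have $\theta\in[0,1]$. This is model \eqref{eq:model} with $\beta=0$, errors $\varepsilon_i=y_i$ and judge type $V$. The function
\[
v\mapsto\E\psi(S-v)=\int_0^1x[\phi(v+x)-\phi(v-x)]\,dx
\]
is odd and is negative for $v>0$, so the type shifts the expected conviction rate. Given $(\bs G,V)$ the $X_i$ are i.i.d.\ Bernoulli$(\theta)$. Therefore
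\begin{equation}\label{eq:twinstrength}
\gamma_{XX}=\var(\theta)=\frac{c_\psi}{m\delta^2},\qquad c_\psi=\E[\psi(S-V)^2]>0 .
\end{equation}

For the second representation let $(S^*,V^*)=(V,S)$ if $|S-V|\leq1$ and $(S^*,V^*)=(S,V)$ otherwise. This map preserves the $N(\bs0,\bs I_2)$ distribution, and
\[
S-S^*=\psi(S-V)=-\psi(S^*-V^*).
\]
Put $\bs G^*=\bs G+(S^*-S)\bs\iota/\sqrt m$. Because $\bs G-S\bs\iota/\sqrt m$ is independent of $(S,V)$, we have $(\bs G^*,V^*)\sim N(\bs0,\bs I_{m+1})$.

Next put $U_i^*=U_i+\theta-X_i$, which is $U_i+\theta$ modulo one. Given $(\bs G,V)$, the vector $\bs U^*$ is uniform on $[0,1)^m$. It is therefore independent of $(\bs G^*,V^*)$. Substituting $U_i-X_i=U_i^*-\theta$ and $\delta\theta=\delta/2+(S-S^*)/\sqrt m$ gives
\[
\theta=\frac12-\frac{\psi(S^*-V^*)}{\delta\sqrt m},\qquad
X_i=\ind\{U_i^*<\theta\},\qquad
y_i=X_i\delta-\frac\delta2+\delta(U_i^*-\tfrac12)+G_i^* .
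\]
The same data thus satisfy \eqref{eq:model} with $\beta=\delta$, intercept $-\delta/2$, errors $\delta(U_i^*-\frac12)+G_i^*$ and judge type $V^*$. Properties (i) to (iii) hold as before.
\end{proof}

\section{Minimax rates}\label{app:minimax}
The lower bounds for $L\geq2$ need many values of $\beta$ that are hard to distinguish. For $\tau\in(0,1/2]$ and $a\in[0,1]$, define a reference model $\PP^\circ\in\mathcal P$ with $\beta=0$ by generating each docket independently as follows. Draw $\bs G\sim N(\bs0,\bs I_m)$ and let $S=\bs\iota'\bs G/\sqrt m$. Given $\bs G$, draw $s\in\{-1,1\}$ with probabilities $(1+as\sin S)/2$. Given $(s,\bs G)$, let the $X_i$ be i.i.d.\ Bernoulli$(1/2+s\tau)$, and set $y_i=G_i$.

Write $h=m\tau^2$. The sign $s$ is uniform, so $\gamma_{XX}=\tau^2$. Integration by parts gives $\gamma_{X\varepsilon}=\tau a\E(G_2\sin S)=\tau ae^{-1/2}/\sqrt m$. By Lemma~\ref{lem:balanced},
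\begin{equation}\label{eq:refmoments}
\begin{aligned}
\E(H)&=(k-1)h, & \sd(H)&\leq12\sqrt k\,(1+h),\\
\E(\bs X'\bs A\bs y)&=(k-1)a\sqrt{h/e}, & \sd(\bs X'\bs A\bs y)&\leq8\sqrt k\,(1+\sqrt h).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:tv}
There is a universal $c_0\in(0,1)$ with the following property. Let $|b|\leq2$ and $x=hb^2$, and suppose that $k(x^2+a^2x)\leq c_0$. Then there is a model $\PP_b\in\mathcal P$ with $\beta=b$ under which the distribution of $(\bs X,\bs y)$ is within $1/10$ of that under $\PP^\circ$ in total variation.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to the residuals.} Let $\phi_b(z)=\phi(z+b)$ and $f=(\phi_b+\phi)/2$. Let $q$ be the density under $\PP^\circ$ of the residual vector $\bs z=\bs y-\bs Xb$ of one docket. It is positive everywhere.

Define $\PP_b$ docket by docket. Draw $\bs z$ from $f^{\otimes m}$, draw $\bs X$ from its conditional distribution given $\bs z$ under $\PP^\circ$, and set $\bs y=\bs Xb+\bs z$. The $z_i$ are i.i.d.\ with variance $1+b^2/4\leq2$, and the decisions in $\mathcal P$ are unrestricted. Hence $\PP_b\in\mathcal P$, with $\beta=b$ and intercept $-b/2$. Both models generate the data from $\bs z$ in the same way, so
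\begin{equation}\label{eq:tv}
\TV(\PP_b,\PP^\circ)=\TV(f^{\otimes n},q^{\otimes k})\leq\tfrac12\big[(1+\chi^2)^k-1\big]^{1/2},\qquad
\chi^2=\int\frac{(q-f^{\otimes m})^2}{f^{\otimes m}} .
\end{equation}
It suffices to show that $\chi^2\leq\bar C(x^2+a^2x)$ for $x\leq1$.

\emph{Step 2: the density of the residuals.} Under $\PP^\circ$ we have $G_i=z_i+X_ib$, and so $\sin S=\im\prod_i\exp\{\ii(z_i+X_ib)/\sqrt m\}$. Summing the joint density of $(s,\bs X,\bs z)$ over $\bs X$ and $s$ gives
\begin{equation}\label{eq:q}
q=\tfrac12\big(f_+^{\otimes m}+f_-^{\otimes m}\big)+\tfrac a2\im\big(g_+^{\otimes m}-g_-^{\otimes m}\big).
\end{equation}
Here, with $\omega=b/\sqrt m$,
\begin{align*}
f_\pm&=f\pm\tau(\phi_b-\phi), & g_\pm(z)&=e^{\ii z/\sqrt m}[u(z)\pm\tau\Delta(z)],\\
u&=(e^{\ii\omega}\phi_b+\phi)/2, & \Delta&=e^{\ii\omega}\phi_b-\phi .
\end{align*}

\emph{Step 3: inner products.} In the rest of the proof $\langle g,g'\rangle=\int g\,\overline{g'}/f$, with norm $\|\cdot\|$. We use the same notation on $\mathbb R^m$ with weight $1/f^{\otimes m}$, so that $\langle g^{\otimes m},g'^{\otimes m}\rangle=\langle g,g'\rangle^m$ and $\chi^2=\|q-f^{\otimes m}\|^2$. We have
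\[
\|\phi_b-\phi\|^2\leq4\int\big(\sqrt{\phi_b}-\sqrt\phi\big)^2=8(1-e^{-b^2/8})\leq b^2 .
\]
Let $I=\int\phi_b\phi/f$, which is at most one because $\phi_b\phi\leq f^2$. Since $|u|\leq f$, we have $\|u\|\leq1$. Moreover,
\begin{align*}
\|\Delta\|^2&=\|\phi_b-\phi\|^2+2(1-\cos\omega)I\leq2b^2,\\
\langle\Delta,u\rangle&=\int(\phi_b-\phi)+\ii I\sin\omega=\ii I\sin\omega .
\end{align*}
Put $t_0=\|u\|^2$, $t_1=\tau^2\|\Delta\|^2$ and $t_2=2\tau I\sin\omega$. Then $t_0\leq1$, $t_1\leq2x/m\leq1$ and $m^2t_2^2\leq4x$. As $\langle\Delta,u\rangle$ is purely imaginary,
\[
\|g_\pm\|^2=t_0+t_1,\qquad\langle g_+,g_-\rangle=t_0-t_1+\ii t_2 .
\]

\emph{Step 4: the two terms of \eqref{eq:q}.} Let $t_3=\tau^2\|\phi_b-\phi\|^2\leq x/m$. Then $\|f_\pm\|^2=1+t_3$, $\langle f_+,f_-\rangle=1-t_3$ and $\langle f_\pm,f\rangle=1$. Hence
\[
\big\|\tfrac12(f_+^{\otimes m}+f_-^{\otimes m})-f^{\otimes m}\big\|^2=\frac{(1+t_3)^m+(1-t_3)^m}{2}-1\leq\cosh x-1\leq x^2 .
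\]
For the second term,
\[
\tfrac12\|g_+^{\otimes m}-g_-^{\otimes m}\|^2
=\big[(t_0+t_1)^m-(t_0-t_1)^m\big]+\big[(t_0-t_1)^m-\re(t_0-t_1+\ii t_2)^m\big].
\]
By the mean value theorem the first bracket is at most $2mt_1(1+t_1)^m\leq4xe^{2x}$. Since $|t_0-t_1|\leq1$, the binomial theorem bounds the second by $\sum_{l\geq1}\binom{m}{2l}t_2^{2l}\leq\cosh(2\sqrt x)-1$. Both bounds are at most $\bar Cx$ for $x\leq1$.

The triangle inequality in \eqref{eq:q} now gives $\chi^2\leq\bar C(x^2+a^2x)$. For small enough $c_0$ the right hand side of \eqref{eq:tv} is at most $1/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bounds.} Since $\|\bs P\bs X\|^2\geq H$, the error of 2SLS is at most $\|\bs P\bs\varepsilon\|/\mu$ when $H\geq\mu^2$. Also $\E\|\bs P\bs\varepsilon\|^2\leq2k$, so $\|\bs P\bs\varepsilon\|>3\sqrt k$ has probability at most $1/4$. This proves the upper bound in (i).

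Lemma~\ref{lem:variance} with $\sigma^2=2$ and $\tr(\bs A^2)\leq2k$ gives $\E[Q(\beta)^2]\leq16k$. Hence $|Q(\beta)|>8\sqrt k$ has probability at most $1/4$, and \eqref{eq:deterministic} proves the upper bound in (ii).

\emph{Lower bound in (i).} Take the distribution of Appendix~\ref{app:twin} with $\delta=\min\{2,\sqrt{c_\psi k}/(2\mu)\}$. If $\mu^2\leq c_\psi n/16$, then $\delta\geq2/\sqrt m$ and both representations lie in $\mathcal P$. By \eqref{eq:twinstrength} and Lemma~\ref{lem:balanced} with $a_X=1+1/\delta\leq3/\delta$,
\[
\E(H)=(k-1)c_\psi/\delta^2\geq2\mu^2,\qquad\sd(H)\leq54\sqrt k/\delta^2 .
\]
So $\PP(H\geq\mu^2)\geq0.9$ once $k$ exceeds a universal constant. Any estimate is at distance at least $\delta/2$ from $0$ or from $\delta$. For one of these two values, this happens together with $H\geq\mu^2$ with probability at least $0.45$. Thus $r_1(\mu,0)\geq\delta/2$.

\emph{Lower bound in (ii).} Let $d_0=k^{1/4}/\mu$, which is at most $\sqrt k/(10\mu)$ for $k\geq10^4$. On $[0,d_0]$ the rate $R$ is constant and $r_L$ is nonincreasing. We may therefore assume that $d\geq d_0$, so that $R=\sqrt k/(\mu^2d)\leq d_0\leq1$.

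Take the reference model with
\[
h=2\mu^2/(k-1)\leq4\mu^2/k,\qquad a=3d\sqrt{eh}.
\]
Then $\tau\leq1/2$ if $\mu^2\leq n/16$, and $a\leq6\sqrt e\,d\mu/\sqrt k\leq1$. By \eqref{eq:refmoments}, $\E(H)=2\mu^2$ and $\E(\bs X'\bs A\bs y)=6d\mu^2$. Using $d\mu^2\geq k^{1/4}\mu$, we also obtain
\[
\frac{\sd(H)}{\mu^2}\leq\frac{12\sqrt k}{\mu^2}+\frac{48}{\sqrt k},\qquad
\frac{\sd(\bs X'\bs A\bs y)}{d\mu^2}\leq\frac{8k^{1/4}}{\mu}+\frac{16}{k^{1/4}} .
\]
Both ratios are below $1/10$ if the constant in the theorem is large. With $\PP^\circ$-probability at least $0.9$ we then have $\mu^2\leq H\leq3\mu^2$ and $\bs X'\bs A\bs y\geq3d\mu^2$. The observable event $\mathcal E=\{H\geq\mu^2,\ \hat\beta\geq d\}$ thus has $\PP^\circ(\mathcal E)\geq0.9$.

For $c\in(0,1)$ and $|b|\leq cR$, the quantity $x=hb^2$ satisfies
\[
kx^2\leq kh^2c^4d_0^4\leq16c^4,\qquad ka^2x\leq9e\,kd^2h^2c^2R^2\leq144e\,c^2 .
\]
Fix a universal $c$ so small that Lemma~\ref{lem:tv} applies to all these $b$.

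Place $10L$ equally spaced points in $[-cR,0]$, including the end points, and let $r=cR/(20L)$. The spacing exceeds $2r$, so any list of $L$ values is within $r$ of at most $L$ points. For a given estimator there is hence a point $b$ with $\PP^\circ(\min_l|\hat b_l-b|\leq r)\leq1/10$. As $b\leq0$, we have $|\hat\beta-b|\geq d$ on $\mathcal E$. By Lemma~\ref{lem:tv},
\[
\PP_b\Big(\min_l|\hat b_l-b|>r,\ H\geq\mu^2,\ |\hat\beta-b|\geq d\Big)\geq0.9-0.1-0.1>\frac14 .
\]
Therefore $r_L(\mu,d)\geq cR/(20L)$.

\emph{Part (iii).} Take the reference model with the same $h$ and with $a=0$. The cases are then independent given the leniencies $1/2+s\tau$. Lemma~\ref{lem:tv} applies to all $|b|\leq cd_0$, so the confidence set contains each such $b$ with $\PP^\circ$-probability at least $0.4$. By Fubini's theorem its expected measure is at least $0.8\,cd_0$.
\end{proof}

\section{Selection of a root}\label{app:select}
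\begin{proof}[Proof of Theorem~\ref{thm:select}]
(i) Let $x=|\hat\beta-\beta|$. If $(\hat\beta_{OLS}-\hat\beta)(\hat\beta-\beta)<0$, then $\tilde\beta$ is the nearer root. Otherwise $(\hat\beta_{OLS}-\beta)(\hat\beta-\beta)\geq x^2$, and $|\tilde\beta-\beta|\leq x+\hat d\leq|\hat d-x|+2x$.

(ii) By Lemma~\ref{lem:balanced}, $H/k\toprob m\gamma_{XX}$ and $\hat\beta\toprob\beta+\delta/2$. By Theorem~\ref{thm:upper} the nearer root $\hat b$ converges to $\beta$. Hence $\hat d\toprob|\delta|/2$, and the other root converges to $\beta+\delta$. Since $\hat\beta_{OLS}-\beta\toprob\cov(X_1,\varepsilon_1)/\var(X_1)$, the claim on $\tilde\beta$ follows from (i).

If $\delta=0$, both roots are consistent. Let $\delta\neq0$. Because $\hat b-\hat\beta=\pm\hat d$ and $X_i$ is binary, $w_i=\exp\{\ii\pi(y_i-X_i\hat b)/\hat d\}$. Let $w_i^0=\exp\{2\pi\ii(\Gamma+\varepsilon_i)/|\delta|\}$. Then
\[
|w_i-w_i^0|\leq\Big|\frac{\pi}{\hat d}-\frac{2\pi}{|\delta|}\Big|\,|\Gamma+\varepsilon_i|+\frac{\pi|\hat b-\beta|}{\hat d},
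\]
so $\|\bs w-\bs w^0\|=o_p(\sqrt k)$. The matrix $\bs A$ has spectral norm one, and $\|\bs X\|$ and $\|\bs\varepsilon\|$ are $O_p(\sqrt k)$. Applying Lemma~\ref{lem:balanced} to the real and imaginary parts of $\bs w^0$ gives
\[
\bs w'\bs A\bs\varepsilon/k\toprob0,\qquad|\bs w'\bs A\bs X|/k\toprob m\,|\cov(X_1,e^{2\pi\ii\varepsilon_2/\delta})|>0 .
\]
The criterion divided by $k$ therefore tends to zero at $\hat b$ and to a positive number at the other root.
\end{proof}

It remains to check the last condition in the example \eqref{eq:curve}. Write $X_1=\ind\{N\geq0\}$, with $N$ the standardised index, and $\varepsilon_2=cN+\nu$, with $\nu$ centred normal and independent of $N$. If $c=0$, then $\delta=0$. Otherwise, for every $t\neq0$,
\[
\im\cov(X_1,e^{\ii t\varepsilon_2})=e^{-t^2\var(\nu)/2}\int_0^\infty\sin(tcz)\phi(z)\,dz .
\]
The integral is nonzero because $\phi$ is strictly decreasing on $(0,\infty)$.

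\section{Marginal treatment effects}\label{app:het}
\begin{proof}[Proof of Theorem~\ref{thm:het}]
In this proof $\bar C$ depends only on $K$. Let $\beta=\beta(p)$ and $\xi_i=y_i(1)-y_i(0)-\beta$. Then $|\beta(u)|\leq\bar C$ and $\E(\xi_i^2\mid U_i)\leq\bar C$. Decompose $\bs y-\bs X\beta=\bs\varepsilon+\bs r$, with
\[
\varepsilon_i=y_i(0)+\xi_i\ind\{U_i\leq p\},\qquad r_i=\xi_i\big(\ind\{U_i\leq T_{J(i)}\}-\ind\{U_i\leq p\}\big).
\]
The $\varepsilon_i$ are i.i.d.\ with variance at most $\bar C$. Their mean is irrelevant, as $\bs P\bs\iota=\bs M_Z\bs\iota=\bs0$. Let $\|\bs u\|_*^2=\bs u'(\bs P+\kappa\bs M_Z)\bs u$. By the Cauchy--Schwarz inequality $|\bs u'\bs A\bs v|\leq\|\bs u\|_*\|\bs v\|_*$, and so
\begin{equation}\label{eq:hetsplit}
|Q(\beta)|\leq|\bs\varepsilon'\bs A\bs\varepsilon|+2\|\bs\varepsilon\|_*\|\bs r\|_*+\|\bs r\|_*^2 .
\end{equation}
Lemma~\ref{lem:variance} gives $\E|\bs\varepsilon'\bs A\bs\varepsilon|\leq\bar C\sqrt k$, and $\E\|\bs\varepsilon\|_*^2=2(k-1)\var(\varepsilon_1)\leq\bar Ck$. Since $\kappa\leq2/m$,
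\begin{equation}\label{eq:rnorm}
\|\bs r\|_*^2\leq\frac1m\sum_jS_j(\bs r)^2+\frac2m\sum_ir_i^2 .
\end{equation}

Let $\mathcal T=\{\max_j|T_j-p|\leq\tau\}$, and let $N_j$ be the number of cases in docket $j$ with $|U_i-p|\leq\tau$. Then $\E(N_j)\leq2m\tau$ and $\E(N_j^2)\leq2m\tau+4m^2\tau^2$. On $\mathcal T$ only these cases have $r_i\neq0$, so $\E(\ind_{\mathcal T}\sum_ir_i^2)\leq\bar Cn\tau$.

To bound the docket sums, write $\xi_i=[\beta(U_i)-\beta]+\zeta_i$. On $\mathcal T$,
\[
|S_j(\bs r)|\leq\min\{\Lambda\tau,\bar C\}N_j+\sup_{|t-p|\leq\tau}\Big|\sum_{i\in[j]}\zeta_i\big(\ind\{U_i\leq t\}-\ind\{U_i\leq p\}\big)\Big| .
\]
The right hand side does not involve the thresholds. Its first term has second moment at most $\bar C(m\tau+\Lambda^2m^2\tau^4)$.

Given the $U_i$, the $\zeta_i$ are independent with mean zero and variance at most $\bar C$. On each side of $p$ the supremum is a maximum of their partial sums, taken in order of distance from $p$. Doob's $L^2$ inequality bounds its conditional second moment by $\bar CN_j$. Hence $\E[\ind_{\mathcal T}S_j(\bs r)^2]\leq\bar Cm\rho^2$, and \eqref{eq:rnorm} gives $\E(\ind_{\mathcal T}\|\bs r\|_*^2)\leq\bar Ck\rho^2$.

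By \eqref{eq:hetsplit} and the Cauchy--Schwarz inequality, $\E[\ind_{\mathcal T}|Q(\beta)|]\leq\bar C(\sqrt k+k\rho+k\rho^2)$. The theorem follows from Markov's inequality and \eqref{eq:deterministic}.
\end{proof}

\end{appendices}
\end{document}
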